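\documentclass[11pt,reqno]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[margin=3cm]{geometry}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Pb}{\bar P_n}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\err}{err}
\numberwithin{equation}{section}
\allowdisplaybreaks

\begin{document}
\title{A high-frequency analysis of Laplacian Eigenmaps}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the Gaussian graph Laplacian with bandwidth $t$ of $n$ uniform observations on a closed manifold of dimension $d$, and we study how its spectral accuracy depends on the index $j$, up to indices of order $n/\log n$. After a logarithmic transformation, the $j$th eigenvalue estimates the Laplace-Beltrami eigenvalue $\mu_j$ with a relative error of order at most
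\[
t+\frac{1}{nt^{d/2}}+\sqrt{\frac{j^{1-1/d}}{n}},
\]
up to logarithms and simultaneously for all $j$ with $t\mu_j\le 1$. We prove companion bounds for eigenvectors and eigenspaces. No spectral gap is assumed. On spheres, the last term is the width of a semicircle law, and for $d\ge4$ we obtain the exact exponent with which the graph Laplacian estimates the first $n^\alpha$ eigenvalues, for every $\alpha\in(0,1)$.
\end{abstract}

\tableofcontents

\section{Introduction}

\subsection{Motivation}

Laplacian Eigenmaps \cite{BN} and Diffusion Maps \cite{CL} represent a point cloud by the first $j$ eigenvectors of a graph Laplacian. For data on a manifold, these eigenvectors and their eigenvalues approximate those of the Laplace-Beltrami operator. Convergence rates have been obtained in \cite{GGHS,CGT,CW,GLV,Div} and limit laws in \cite{LGLS,BP}. Sparse graphs in Euclidean domains are treated in \cite{AV}, and estimators that use knowledge of the manifold in \cite{CD}. Most of this theory is designed for a fixed index $j$.

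If the eigenvectors serve as a basis for regression or for a heat kernel, then $j$ grows with the sample size. Wahl \cite{Wahl} proved bounds whose constants do not depend on $j$, and he conjectured that their stochastic error can be reduced under more restrictive assumptions. The difficulty is that the relative gap after the $j$th eigenvalue is $O(j^{-1/d})$ on every closed manifold, and may be much smaller. The perturbation can therefore exceed the gap, and an expansion around an isolated eigenvalue is not available.

In this paper, we replace the spectral gap by H\"ormander's local Weyl law, which holds on every closed manifold. This improves both main results of \cite{Wahl} and identifies the sharp dependence of the eigenvalue error on the index.

\subsection{The graph Laplacian and the Laplace-Beltrami operator}

We adopt the setting of \cite{Wahl}. For $t>0$ and points $X_1,\dots,X_n\in\R^p$, put
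\[
w_t(x,y)=\frac{e^{-|x-y|^2/(4t)}}{(4\pi t)^{d/2}},\qquad
(\mathscr L_{w_t}u)_i=\frac1{nt}\sum_{l=1}^nw_t(X_i,X_l)(u_i-u_l),\quad u\in\R^n.
\]
We write $\lambda_1\le\dots\le\lambda_n$ for the eigenvalues of $\mathscr L_{w_t}$ and $u_1,\dots,u_n$ for orthonormal eigenvectors, chosen as measurable functions of the matrix. Set
\[
\eps=\frac{\log n}{nt^{d/2}},\qquad \ell=\log\frac1{t+\eps}.
\]

\begin{assumption}\label{ass}
The points $X_1,\dots,X_n$, $n\ge3$, are independent and uniform on a smooth closed submanifold $\M\subseteq\R^p$ of dimension $d\geq 1$ and volume one, which need not be connected. Moreover, $t+\eps\le c_*$, where $c_*>0$ is a sufficiently small constant depending only on $\M$.
\end{assumption}

In particular, $1\le\ell\le\log n$ and $t^{-d/2}\le c_*n$. Let $H\ge0$ be the Laplace-Beltrami operator, with eigenvalues $0=\mu_1\le\mu_2\le\cdots$ and orthonormal eigenfunctions $\phi_1,\phi_2,\dots$, and let $k_s$ be the kernel of $e^{-sH}$. We use the notation
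\[
\nu_j=1+\mu_j,\qquad \gamma_j=\frac{\mu_{j+1}-\mu_j}{\nu_{j+1}},\qquad
S_nf=n^{-1/2}(f(X_1),\dots,f(X_n))^\top .
\]
The error of the $j$-dimensional embedding is measured in the Hilbert-Schmidt norm by
\[
\mathcal D_j=\inf_{O\in O(j)}\|(S_n\phi_1,\dots,S_n\phi_j)-(u_1,\dots,u_j)O\|_2 .
\]
In this notation, Corollaries 1 and 2 of \cite{Wahl} state that, with probability $1-Cn^{-c}$,
\begin{align}
|\lambda_j-\mu_j|&\le C\Big(\frac{\sqrt\eps}{t}+\mu_jt\log^2(\tfrac et)+(\mu_j^2\vee1)t\Big),\label{eq:W1}\\
\frac{\mathcal D_j}{\sqrt j}&\le C\Big(\frac{\sqrt\eps/t+\mu_{j+1}t\log^2(\frac et)}{\mu_{j+1}-\mu_j}+\mu_jt\Big)\qquad\text{if }t\mu_{j+1}\le1.\label{eq:W2}
\end{align}

\subsection{Two main results}

From now on, $c,C>0$ depend only on $\M$, and ``with high probability'' means with probability at least $1-n^{-5}$. Both results are governed by
\[
\rho_j=t+\ell\eps+\sqrt{\frac{j^{1-1/d}\log n}{n}}.
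\]
Let $\hat\mu_j=-t^{-1}\log(1-t\lambda_j)$, with $\hat\mu_j=\infty$ if $t\lambda_j\ge1$.

\begin{thm}\label{thm:val}
Under Assumption \ref{ass}, with high probability and simultaneously for all $j$ with $t\mu_j\le1$,
\begin{equation}\label{eq:val}
\Big|\lambda_j-\frac{1-e^{-t\mu_j}}{t}\Big|\le|\hat\mu_j-\mu_j|\le C\nu_j\rho_j .
\end{equation}
On the same event, $|\lambda_j-\mu_j|\le C\nu_j\rho_j+\mu_j^2t$ for all $1\le j\le n$.
\end{thm}

\begin{thm}\label{thm:vec}
Under Assumption \ref{ass}, the following holds with high probability and simultaneously for all $j$ with $t\mu_j\le1$.
\begin{enumerate}
\item[(i)] For $s\in(0,1]$, let $\mathcal U_{j,s}=\spn\{S_n\phi_k:|\mu_k-\mu_j|<s(\nu_k\vee\nu_j)\}$. Then
\[
\dist^2(u_j,\mathcal U_{j,s})\le C\Big(\frac{\rho_j^2}{s^2}+\frac{j\ell\log n}{ns}+t\nu_j\ell\eps\Big).
\]
\item[(ii)] With the minimum understood as $1$ if $\gamma_j=0$,
\[
\frac{\mathcal D_j^2}{j}\le C\Big((j^{-1/d}+\ell\eps)\min\Big(1,\frac{\rho_j^2}{\gamma_j^2}\Big)+t\nu_j\ell\eps+\frac{j\ell^2\log n}{n}\Big).
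\]
\end{enumerate}
\end{thm}

Let us compare these bounds with \eqref{eq:W1} and \eqref{eq:W2}. Weyl's law gives $j\asymp\nu_j^{d/2}$ and $\gamma_j\le C\nu_j^{-1/2}$. For $t\mu_j\le1$ we thus have $j\log n/n\le C\sqrt{t\nu_j}\,\eps$ and $\rho_j\le t+C\sqrt\eps$. Since also $\ell^2\sqrt t\le C$, the theorems imply the weaker bounds
\begin{equation}\label{eq:weak}
|\hat\mu_j-\mu_j|\le C\nu_j(t+\sqrt\eps),\qquad \mathcal D_j\le C\sqrt j\,\frac{t+\sqrt\eps}{\gamma_j}.
\end{equation}
These already contain \eqref{eq:W1} and \eqref{eq:W2} in this range. Up to $\sqrt{\log n}$, they have the stochastic error $n^{-1/2}t^{-d/4}$ conjectured in \cite{Wahl}, with no further restriction on $d$, $j$ or the gap. The theorems themselves replace $\sqrt\eps$ by $\ell\eps$ and a term that is free of the bandwidth. They also show that the embedding is consistent without any gap if $j\to\infty$ and $j\log^3n/n\to0$. Indeed, for $j\le cn/\log n$ and $t=\min(c_*/2,1/\nu_j)$, we get
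\begin{equation}\label{eq:gapfree}
\frac{\mathcal D_j^2}{j}\le C\Big(j^{-1/d}+\frac{j\log^3n}{n}\Big).
\end{equation}

For graph Laplacians on manifolds, the best previous rates that we know of are at the level of \eqref{eq:weak}. Cheng and Wu \cite{CW} obtain this eigenvalue error for a fixed index. Garc\'ia Trillos, Li and Venkatraman \cite{GLV} obtain the resulting rate $n^{-2/(d+4)}$ for eigenvectors as well. Divol \cite{Div} proves the relative stochastic error $(nt^{d/2})^{-1/2}$ for simple eigenvalues with $t\mu_j\le c$, with constants depending on the relative gap. These works allow for non-uniform sampling, which we do not consider. The limit theorems in \cite{LGLS,BP} concern a fixed index.

The closest result is due to Stankewitz and Wahl \cite[Corollary 3.6]{SW}, where the terms $\eps$ and $(j^{1-1/d}\log n/n)^{1/2}$ already occur. It concerns the sphere and the matrix $t^{-1}(I_n-K_t)$ built from the exact heat kernel. It bounds the mean square error over an eigenspace, has the factor $1/t$ where \eqref{eq:val} has $\nu_j$, and requires a gap condition that forces $j\le Cn^{d/(d+1)}$. Theorem \ref{thm:val} applies to each eigenvalue of the graph Laplacian itself, on every closed manifold and up to $j\asymp n/\log n$.

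\subsection{Optimality}

The index-dependent term in $\rho_j$ describes an actual splitting of eigenvalues. In what follows, the sphere is the round sphere of volume one in $\R^{d+1}$. For independent uniform unit vectors $\theta,\theta'$ in $\R^d$, put
\[
\sigma_d^2(\tau)=\E\big(e^{-\tau|\theta-\theta'|^2}-e^{-\tau}\big)^2 .
\]
Then $\sigma_d^2(\tau)/\tau^2\to1+4/d$ as $\tau\to0$, and $\sigma_d(\tau)\asymp\tau$ on $(0,1]$.

\begin{thm}\label{thm:sc}
Let Assumption \ref{ass} hold, with $\M$ the sphere of dimension $d\ge2$. Let $n\to\infty$, and let $t$ and an eigenvalue $\mu$ of $H$ depend on $n$. Put $I=\{i:\mu_i=\mu\}$ and $m=|I|$. If $\mu\to\infty$, $t\mu\le1$ and $t+\ell\eps=o(\sqrt{m/n})$, then the empirical distribution of
\[
\sqrt{\frac nm}\;\frac{t\lambda_i-(1-e^{-t\mu})}{\sigma_d(t\mu)},\qquad i\in I,
\]
converges weakly in probability to the semicircle law on $[-2,2]$.
\end{thm}

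Here $m\asymp i^{1-1/d}$ for $i\in I$. We can now say how accurately the graph Laplacian estimates a growing number of eigenvalues. Let
\[
\err_j=1\wedge\max_{k\le j}\frac{|\hat\mu_k-\mu_k|}{\nu_k},\qquad
\beta(\alpha)=\min\Big(\frac2{d+2},\ \frac12-\frac{(d-1)\alpha}{2d},\ 1-\alpha\Big).
\]

\begin{corollary}\label{cor:exp}
Let $\alpha\in(0,1)$, let $j=\lfloor n^\alpha\rfloor$, and let $n$ be sufficiently large.
\begin{enumerate}
\item[(i)] On every $\M$, the choice $t=\min(n^{-2/(d+2)},1/\nu_j)$ gives $\err_j\le Cn^{-\beta(\alpha)}\log^2n$ with high probability.
\item[(ii)] On the sphere of dimension $d\ge4$, every $t$ with $t\mu_j\le1$ and $t+\eps\le c_*$ gives $\E\err_j\ge cn^{-\beta(\alpha)}\log^{-3}n$.
\end{enumerate}
\end{corollary}

For $d\ge3$ the exponent has three regimes, separated by $\alpha=\frac{d(d-2)}{(d-1)(d+2)}$ and $\alpha=\frac d{d+1}$. A bound of the form \eqref{eq:weak} yields only the exponent $\min(\frac2{d+4},\frac{1-\alpha}2)$, which is strictly smaller for every $\alpha$. The last result shows that, up to logarithms, both terms in \eqref{eq:gapfree} are needed.

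\begin{proposition}\label{prop:low}
Let Assumption \ref{ass} hold, and let $j\ge2$ and $t\mu_j\le1$. Then $\E\mathcal D_j^2\ge cj^2/n$, and this remains true if $u_1,\dots,u_j$ are replaced by any random orthonormal vectors. On the sphere of dimension $d\geq2$, if $\mu_j$ has multiplicity $m$ and $j$ is the $\lfloor m/2\rfloor$th index of this eigenvalue, then also $\E\mathcal D_j^2\ge cj^{1-1/d}$.
\end{proposition}

We do not claim that the logarithmic factors are optimal. Corollary \ref{cor:exp}(ii) is a statement about the graph Laplacian and not a minimax bound.

\subsection{Proof map}

The proof in \cite{Wahl} compares $t\mathscr L_{w_t}$ with $I_n-K_t$, and this costs $\sqrt\eps$ in operator norm. We keep the comparison between the Gaussian kernel and the heat kernel from \cite{Wahl}, but we pay $\sqrt\eps$ only at high frequencies, where it is harmless. There are three steps.
\begin{enumerate}
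\item[(1)] A Schur complement removes the frequencies above $6/t$. Hoeffding's decomposition then leaves a sum of independent matrices and a remainder of relative size $t+\eps$. The semigroup property factorizes the degenerate term (Section \ref{sec:schur}).
\item[(2)] The sum of independent matrices is dominated by a diagonal matrix, which is of order $t\nu_j\rho_j$ near the index $j$ and grows more slowly than the eigenvalues separate. Here the local Weyl law is used (Section \ref{sec:weight}).
\item[(3)] Counting negative eigenvalues gives Theorem \ref{thm:val}, and testing the eigenvector equation gives Theorem \ref{thm:vec} (Section \ref{sec:upper}).
\end{enumerate}
The use of weighted operator norms in (2) comes from relative perturbation theory \cite{JW}, and it is combined with a local Weyl law for exact eigenspaces in \cite{SW}. Theorem \ref{thm:vec}(i) is analogous to frequency localization for random Schr\"odinger operators, which Black, Drogin and Hern\'andez \cite{BDH} prove by matrix concentration. The relative width $j/n$ appearing there corresponds to Rayleigh scattering in the physics of Euclidean random matrices \cite{GS}. The proof of Theorem \ref{thm:sc} uses the standard leave-one-out resolvent method \cite{BS}.

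\paragraph{Further notation.}
We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|_\infty$, $\|\cdot\|_2$, $\|\cdot\|_1$ for the operator, Hilbert-Schmidt and trace norms. Inequalities between symmetric matrices refer to quadratic forms, and scalars are identified with multiples of the identity. Let $P$ be the volume measure, $P_n$ the empirical measure and $\Pb=P_n-P$. Finally,
\[
a_k=1-e^{-t\mu_k},\quad b_k=t\nu_k,\quad \omega_k=\nu_k^{d/2},\quad m_k=k^{1-1/d},\quad
s_{jk}=\frac{|\mu_k-\mu_j|}{\nu_k\vee\nu_j},\quad \kappa=\frac{\ell\log n}{n}.
\]

\section{Reduction to a sum of independent matrices}\label{sec:red}

Assumption \ref{ass} is in force throughout. We apply Lemma \ref{lem:bern} from the appendix $O(n)$ times and Markov's inequality once, each time with failure probability $O(n^{-8})$. All conclusions of this section therefore hold on a single event $\mathcal E$ of high probability.

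\subsection{The heat kernel and the local Weyl law}

Let $d_\M$ be the geodesic distance. Distinct components of $\M$ have positive Euclidean distance. Within a component, $d_\M(x,y)\le C|x-y|$ and $0\le d_\M^2(x,y)-|x-y|^2\le Cd_\M^4(x,y)$. We use four classical facts, which hold on every $\M$ as in Assumption \ref{ass} and for all $s\in(0,1]$.
\begin{description}
\item[(F1)] (Gaussian bounds \cite{LY}.) We have $k_s(x,y)\le Cs^{-d/2}e^{-c|x-y|^2/s}$. If $x,y$ lie in the same component, then $k_s(x,y)\ge cs^{-d/2}e^{-C|x-y|^2/s}$.
\item[(F2)] (Parametrix \cite[Chapter 3]{Ros}.) If $r=d_\M(x,y)\le c$ and $g_s=(4\pi s)^{-d/2}e^{-r^2/(4s)}$, then $|k_s(x,y)-g_s|\le C(s+r^2)g_s+Cs^2$.
\item[(F3)] (Gradient bound \cite[Section 4.7]{BGL}.) We have $\|\nabla e^{-sH}h\|_{L^\infty}\le Cs^{-1/2}\|h\|_{L^\infty}$.
\item[(F4)] (Local Weyl law \cite{Hor}.) For some $c_d>0$, uniformly in $x\in\M$ and $\mu\ge0$,
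\[
\sum_{k:\mu_k\le\mu}\phi_k^2(x)=c_d\mu^{d/2}+O\big((1+\mu)^{(d-1)/2}\big).
\]
\end{description}
The consequences of (F4) that we need are collected in Lemma \ref{lem:weyl}. We also use that $\int t^{-d/2}e^{-c|x-y|^2/t}\,dy$ is bounded in $x$ and $t$ for each fixed $c>0$.

\begin{lemma}\label{lem:kernel}
There is $c_0>0$ such that, with $\chi(x,y)=e^{c_0|x-y|^2/t}$ and $q=t^{-d/2}\chi^{-1}$,
\[
k_t+k_{t/2}+t^{-1}|w_t-k_t|\le Cq\chi^{-2}\qquad\text{on }\M\times\M.
\]
\end{lemma}

\begin{proof}
The first two terms are covered by (F1). If $r=d_\M(x,y)\le c$, then $0\le w_t-g_t\le Cr^4w_t/t$, and (F2) gives
\[
|w_t-k_t|\le Ct(1+|x-y|^4/t^2)w_t+Ct^2 .
\]
This also holds for all other pairs $x,y$, since then $w_t+k_t\le Ct^2$. In addition, (F1) gives $|w_t-k_t|\le Ct^{-d/2}e^{-c|x-y|^2/t}$. Combine the two bounds by $\min(u+v,w)\le u+\sqrt{vw}$, and take $c_0$ small.
\end{proof}

\subsection{Local energies}

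Let $V=\spn\{\phi_k:t\mu_k\le6\}$ and $J=\dim V$, so that $J\le Ct^{-d/2}\le n$. We identify $f\in V$ with its coefficient vector in $\R^J$. Thus $f(x)=\langle f,\phi(x)\rangle$, where $\phi(x)=(\phi_k(x))_{k\le J}$. Put $A=\diag(a_k)_{k\le J}$ and $B=\diag(b_k)_{k\le J}$. For $j,k\le J$,
\begin{equation}\label{eq:ab}
a_k\le b_k,\qquad |b_k-b_j|=s_{jk}(b_k\vee b_j)\le e^6|a_k-a_j|.
\end{equation}
Define positive semi-definite matrices $\Gamma(x)$ and $Q(x)$ by
\begin{align*}
\langle f,\Gamma(x)f\rangle&=\int k_t(x,y)(f(y)-f(x))^2\,dy,\\
\|f\|_x^2=\langle f,Q(x)f\rangle&=\int q(x,y)(g(y)-g(x))^2\,dy,\qquad g=e^{tH}f\in V.
\end{align*}
Note that $\int\Gamma\,dP=2A$. The seminorm $\|\cdot\|_x$ controls the increments of $f$ pointwise.

\begin{lemma}\label{lem:local}
For all $x,y\in\M$, $f\in V$, $j\le J$ and $h\ge0$, the following holds.
\begin{enumerate}
\item[(a)] $|f(y)-f(x)|\le C\chi(x,y)\|f\|_x$. In particular, $\Gamma(x)\le CQ(x)$.
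\item[(b)] $\int Q\,dP\le CB$.
\item[(c)] $\displaystyle\sum_{k\le J:\,|\omega_k-\omega_j|\le h}\Big(\frac{Q(x)_{kk}}{b_k+b_j}+\phi_k^2(x)\Big)\le C(h+m_j)$.
\end{enumerate}
In particular, $\tr(B^{-1}Q(x))\le Ct^{-d/2}$.
\end{lemma}

\begin{proof}
(a) We have $f(y)-g(x)=\int k_t(y,u)(g(u)-g(x))\,du$. By the Cauchy-Schwarz inequality, $\chi(x,u)\le\chi^2(x,y)\chi^2(y,u)$ and Lemma \ref{lem:kernel},
\[
(f(y)-g(x))^2\le\|f\|_x^2\int\frac{k_t^2(y,u)}{q(x,u)}\,du\le C\chi^2(x,y)\|f\|_x^2 .
\]
Apply this to $y$ and to $x$. The bound on $\Gamma$ follows from $k_t\chi^2\le Cq$.

(b) By (F1), we have $q\le C(k_{s}+t)$ with $s=Ct\leq 1$. Moreover,
\[
\iint k_s(x,y)(g(y)-g(x))^2\,dx\,dy=2\langle g,(1-e^{-sH})g\rangle\le2s\langle g,Hg\rangle .
\]
Hence $\int\|f\|_x^2\,dx\le C\langle g,Bg\rangle\le Ce^{12}\langle f,Bf\rangle$.

(c) Let $\nu\ge1$, let $I\subseteq\{k\le J:\nu_k\le\nu\}$, and put $N_I=\sup_x\sum_{k\in I}\phi_k^2(x)$. A unit vector $g$ in the span of $(\phi_k)_{k\in I}$ can be written as $e^{-H/\nu}\tilde g$ with $\|\tilde g\|_{L^\infty}\le e\sqrt{N_I}$. By (F3), $|g(x)-g(y)|\le C\sqrt{\nu N_I}\,|x-y|$. For points in distinct components, this follows from $\|g\|_{L^\infty}\le\sqrt{N_I}$. Taking the supremum over $g$ gives
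\begin{equation}\label{eq:lip}
\sum_{k\in I}(\phi_k(x)-\phi_k(y))^2\le C\nu N_I|x-y|^2 .
\end{equation}
Integration against $q$ yields $\sum_{k\in I}Q(x)_{kk}\le Ct\nu N_I$. If $h\le\omega_j$, apply this to the whole index set in (c), with $\nu=C\nu_j$ and $N_I\le C(h+m_j)$ by \eqref{eq:window}. If $h>\omega_j$, apply it to the blocks $2^i\le\omega_k<2^{i+1}$ with $1\le2^i\le2h$, each of which contributes at most $C2^i$. The sum of the $\phi_k^2(x)$ is bounded by \eqref{eq:window} directly. The last claim is (c) with $j=1$ and $h=Ct^{-d/2}$.
\end{proof}

Call $x\in\M$ \emph{regular} if, for a suitably large constant $C$,
\begin{equation}\label{eq:reg}
\int q(x,y)P_n(dy)\le C,\qquad
\Big|\int k_s(x,y)(f(y)-f(x))^r\,\Pb(dy)\Big|\le C\sqrt\eps\,\|f\|_x^r
\end{equation}
for all $f\in V$, $r\in\{0,1,2\}$ and $s\in\{t/2,t\}$. Let $G=\int\phi\phi^\top dP_n$, and let $G_j$ be its upper left $j\times j$ block.

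\begin{lemma}\label{lem:event}
With high probability, all $X_i$ are regular, the points that are not regular have total volume at most $n^{-4}$, and
\begin{equation}\label{eq:gram}
\int Q\,dP_n\le CB,\qquad \|G_j-1\|_\infty\le C\sqrt{\frac{j\log n}n}\le\frac12\quad\text{for all }j\le J.
\end{equation}
\end{lemma}

\begin{proof}
Fix $x$, and consider the Hilbert space obtained from $(V,\|\cdot\|_x)$ by factoring out the null vectors. By Lemma \ref{lem:local}(a), the functional $f\mapsto f(y)-f(x)$ is represented by a vector $\psi_y$ of norm at most $C\chi(x,y)$. By Lemma \ref{lem:kernel}, the tensor $k_s(x,y)\psi_y^{\otimes r}$ has norm at most $Cq(x,y)$. This function of $y$ is bounded by $Ct^{-d/2}$ and has bounded integral. Lemma \ref{lem:bern}(a), applied to these tensors and to $q(x,\cdot)$, shows that $x$ is regular with probability $1-O(n^{-12})$. Fubini's theorem and Markov's inequality give the volume bound.

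For $x=X_i$, condition on $X_i$ and replace the $i$th summand by an independent copy of the other summands. This changes each average by at most $Ct^{-d/2}/n\le C\eps$ in norm, so the same argument applies.

Finally, apply Lemma \ref{lem:bern}(b) to $B^{-1/2}Q(x)B^{-1/2}$ and to $(\phi_k(x)\phi_l(x))_{k,l\le j}$. Their traces are at most $Ct^{-d/2}$ and $Cj$, and their means are bounded in operator norm.
\end{proof}

\subsection{Elimination of the high frequencies}\label{sec:schur}

Write $L=t\mathscr L_{w_t}$, and let $S:V\to\R^n$ be the restriction of $S_n$. Since $S^\top S=G$, the map $S$ is injective. Let $\Pi$ be the orthogonal projection onto $(SV)^\perp$, and let $L^\perp$ be the compression of $L$ to this space. Put
\[
R=LS-SA,\qquad Z(z)=\int(\Gamma-z\phi\phi^\top)\,d\Pb .
\]

\begin{lemma}\label{lem:blocks}
On the event of Lemma \ref{lem:event}, we have $\|L\|_\infty\le2$, $L^\perp\ge9/10$,
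\[
R^\top R\le C(t^2+\eps)B\qquad\text{and}\qquad\pm(S^\top LS-A-Z(0))\le C(t+\eps)B.
\]
\end{lemma}

\begin{proof}
Let $K_s=(k_s(X_i,X_l)/n)_{i,l}$, let $D$ be the diagonal matrix of row sums of $K_t$, and put $L'=D-K_t$. By \eqref{eq:reg}, the row sums of $K_t$ and $K_{t/2}$ are $1+O(\sqrt\eps)$. By Lemma \ref{lem:kernel} and \eqref{eq:reg}, the absolute row sums of $L-L'$ are $O(t)$, so $\|L-L'\|_\infty\le Ct$. Since $0\le L'\le D$, we get $\|L\|_\infty\le2$. For $v\perp SV$,
\[
\langle v,K_tv\rangle=\sum_{k>J}e^{-t\mu_k}\langle v,S_n\phi_k\rangle^2\le e^{-3}\langle v,K_{t/2}v\rangle\le e^{-3}(1+C\sqrt\eps)|v|^2 .
\]
Thus $L^\perp\ge1-e^{-3}-C(t+\sqrt\eps)\ge9/10$.

Next, with $x=X_i$,
\[
\sqrt n\,(Rf)_i=\int(w_t-k_t)(x,y)(f(x)-f(y))P_n(dy)+\int k_t(x,y)(f(x)-f(y))\Pb(dy).
\]
By Lemmas \ref{lem:kernel} and \ref{lem:local}(a) and by \eqref{eq:reg}, this is at most $C(t+\sqrt\eps)\|f\|_{X_i}$ in absolute value. Squaring, averaging over $i$ and using \eqref{eq:gram} gives the bound on $R$. The same estimates give
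\[
|\langle Sf,(L-L')Sf\rangle|\le\frac12\iint|w_t-k_t|(x,y)(f(x)-f(y))^2P_n(dx)P_n(dy)\le Ct\langle f,Bf\rangle .
\]
Inserting $P_n=P+\Pb$ into the quadratic form of $L'$, we obtain
\[
\langle Sf,L'Sf\rangle=\langle f,(A+Z(0))f\rangle+U,\qquad
U=\frac12\iint k_t(x,y)(f(x)-f(y))^2\,\Pb(dx)\Pb(dy).
\]
To bound $U$, write $k_t(x,y)=\int k_{t/2}(u,x)k_{t/2}(u,y)\,du$, and expand the square of $(f(x)-f(u))-(f(y)-f(u))$. This gives
\[
U=\int\big(M_0(u)M_2(u)-M_1^2(u)\big)\,du,\qquad M_r(u)=\int k_{t/2}(u,y)(f(y)-f(u))^r\,\Pb(dy).
\]
If $u$ is regular, then the integrand is at most $C\eps\|f\|_u^2$ in absolute value. For every $u$, we have $|M_r(u)|\le Ct^{-d/2}\|f\|_u^r$ and $\|f\|_u^2\le Ct^{-d/2}\langle f,Bf\rangle$. Lemma \ref{lem:local}(b) now yields
\[
|U|\le C(\eps+n^{-4}t^{-3d/2})\langle f,Bf\rangle\le C\eps\langle f,Bf\rangle.\qedhere
\]
\end{proof}

For $z\le4/5$, introduce the Schur complement
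\[
T(z)=S^\top(L-z)S-R^\top\Pi(L^\perp-z)^{-1}\Pi R .
\]

\begin{proposition}\label{prop:schur}
On the event of Lemma \ref{lem:event}, for every $z\le4/5$,
\begin{equation}\label{eq:T}
T(z)=A-z+Z(z)+Y(z),\qquad \pm Y(z)\le C(t+\eps)B .
\end{equation}
The matrices $L-z$ and $T(z)$ have the same number of negative eigenvalues and the same nullity. If $Lu=zu$ and $u=Sf+v$ with $v\perp SV$, then $T(z)f=0$ and $|v|^2\le C(t^2+\eps)\langle f,Bf\rangle$.
\end{proposition}

\begin{proof}
Lemma \ref{lem:blocks} gives \eqref{eq:T}, because $Z(z)=Z(0)-z(G-1)$ and $L^\perp-z\ge1/10$. Since $\Pi(L-z)S=\Pi R$, completing the square gives
\[
\langle Sf+v,(L-z)(Sf+v)\rangle=\langle f,T(z)f\rangle+\langle\tilde v,(L^\perp-z)\tilde v\rangle,
\qquad \tilde v=v+(L^\perp-z)^{-1}\Pi Rf .
\]
Hence $L-z$ is congruent to $T(z)\oplus(L^\perp-z)$. Its kernel is described by $T(z)f=0$ and $\tilde v=0$, and the remaining claims follow.
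\end{proof}

\subsection{A weighted perturbation bound}\label{sec:weight}

The next result takes the place of a gap condition.

\begin{proposition}\label{prop:weight}
For each $j$ with $t\mu_j\le1$, there is a deterministic positive diagonal matrix $\Theta_j$ with
\begin{align}
(\Theta_j)_{kk}&\le C(b_k+b_j)\Big(\rho_j+\frac{\kappa|\omega_k-\omega_j|}{\rho_j}\Big),\label{eq:Th1}\\
\Theta_j&\le C_1\rho_jb_j+\min\Big(\frac12,\ C\rho_j+C\frac{\ell\eps}{\rho_j}\Big)|A-a_j|,\label{eq:Th2}
\end{align}
where $C_1$ depends only on $\M$, such that the following holds with high probability. For all these $j$ and all $z\le4/5$ with $|z|\le2b_j$,
\begin{equation}\label{eq:dom}
\pm(T(z)-A+z)\le\Theta_j .
\end{equation}
\end{proposition}

\begin{proof}
Let $\eta=K\rho_j$, where $K\ge1$ is chosen at the end. Until then, the constants do not depend on $K$. Since $\rho_j\le t+C\sqrt\eps$, we have $\eta\le1$ if $c_*$ is small in terms of $K$. Put
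\[
h_0=\frac{\eta^2}\kappa,\qquad \vartheta_k=\eta\Big(1+\frac{|\omega_k-\omega_j|}{h_0}\Big),\qquad
\Theta=\diag\big((b_k+b_j)\vartheta_k\big)_{k\le J}.
\]
Let $F(x)$ be either $\Theta^{-1/2}\Gamma(x)\Theta^{-1/2}$ or $b_j\Theta^{-1/2}\phi(x)\phi(x)^\top\Theta^{-1/2}$. In both cases, $\|\int F\,dP\|_\infty\le2/\eta$.

To bound $\tr F(x)$, split the indices into the set $|\omega_k-\omega_j|\le h_0$, numbered $i=0$, and the shells $2^{i-1}h_0<|\omega_k-\omega_j|\le2^ih_0$, $i\ge1$. On the $i$th set, $\vartheta_k\ge2^{i-1}\eta$. By Lemma \ref{lem:local}(a) and (c), this set contributes at most $C(h_0+2^{-i}m_j)/\eta$. A non-empty shell satisfies
\[
2^{i}\le\frac{Ct^{-d/2}}{h_0}=\frac{C\ell\eps}{\eta^2}\le\frac C{t+\eps},
\]
so there are at most $C\ell$ of them. Using $m_j\log n/n\le\eta^2$, we get
\[
\tr F(x)\le C\,\frac{\ell h_0+m_j}{\eta}\le C\,\frac{\eta n}{\log n}.
\]
Lemma \ref{lem:bern}(b) gives $\|\int F\,d\Pb\|_\infty\le C$. Consequently, $\pm Z(z)\le C\Theta$ for all $|z|\le2b_j$. Moreover, $(t+\eps)B\le\Theta$. By \eqref{eq:T}, the bound \eqref{eq:dom} holds with $\Theta_j=C\Theta$.

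It remains to estimate $\Theta_j$. By \eqref{eq:ab} and \eqref{eq:omega},
\[
b_k+b_j\le2b_j+C|a_k-a_j|,\qquad (b_k+b_j)|\omega_k-\omega_j|\le Ct^{-d/2}|a_k-a_j| .
\]
Since $\kappa t^{-d/2}=\ell\eps$, this shows that $\Theta_j\le C\eta b_j+C(\eta+\ell\eps/\eta)|A-a_j|$. Now $\ell\eps/\eta\le1/K$. Choosing first $K$ large and then $c_*$ small makes the last coefficient at most $1/2$. With $K$ fixed, \eqref{eq:Th1} and \eqref{eq:Th2} follow.
\end{proof}

We will use \eqref{eq:dom} also in the equivalent form
\begin{equation}\label{eq:dom2}
\|\Theta_j^{-1/2}(T(z)-A+z)\Theta_j^{-1/2}\|_\infty\le1 .
\end{equation}

\section{Proofs of the upper bounds}\label{sec:upper}

We work on the event $\mathcal E$. For a given $j$ with $t\mu_j\le1$, we abbreviate $a=a_j$, $b=b_j$, $\rho=\rho_j$ and $\Theta=\Theta_j$.

\subsection{Proof of Theorem \ref{thm:val}}

Let $z_\pm=a\pm2C_1\rho b$. Since $a\le\min(b,1-e^{-1})$, $b\le2$ and $\rho$ is small, we have $z_\pm\le4/5$ and $|z_\pm|\le2b$. By \eqref{eq:Th2} and \eqref{eq:dom},
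\begin{align*}
T(z_-)&\ge|A-a|+2C_1\rho b-\Theta>0&&\text{on }\spn\{\phi_k:j\le k\le J\},\\
T(z_+)&\le-|A-a|-2C_1\rho b+\Theta<0&&\text{on }\spn\{\phi_k:k\le j\}.
\end{align*}
Thus $T(z_-)$ has at most $j-1$ non-positive eigenvalues, and $T(z_+)$ has at least $j$ negative ones. Proposition \ref{prop:schur} gives
\begin{equation}\label{eq:zj}
|t\lambda_j-a|\le2C_1\rho b .
\end{equation}
The derivative of $z\mapsto-\log(1-z)$ lies between $1$ and $5$ on $[0,4/5]$, so \eqref{eq:val} follows. For the last claim, use $|a/t-\mu_j|\le\mu_j^2t/2$ if $t\mu_j\le1$. If $t\mu_j>1$, then $0\le\lambda_j\le2/t\le2\mu_j$, and hence $|\lambda_j-\mu_j|\le\mu_j\le\mu_j^2t$.\qed

\subsection{Proof of Theorem \ref{thm:vec}}

\paragraph{A weighted bound for a single eigenvector.}
Let $z=t\lambda_j$, and write $u_j=Sf+v$ with $v\perp SV$. Then $|f|^2\le2$ by \eqref{eq:gram}. Since $T(z)f=0$, the bound \eqref{eq:dom2} gives
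\[
|\Theta^{-1/2}(A-z)f|\le|\Theta^{1/2}f| .
\]
The matrices here are diagonal, so the Cauchy-Schwarz inequality implies $\langle f,|A-z|f\rangle\le\langle f,\Theta f\rangle$. On the other hand, $\Theta\le C\rho b+\frac12|A-z|$ by \eqref{eq:Th2} and \eqref{eq:zj}. Hence both quadratic forms are at most $C\rho b$. By \eqref{eq:ab} and \eqref{eq:zj}, we have $B\le Cb+C|A-z|$, and so $\langle f,Bf\rangle\le Cb$. Together with Proposition \ref{prop:schur}, we obtain
\begin{equation}\label{eq:env}
\sum_{k\le J}\frac{(a_k-z)^2}{\Theta_{kk}}f_k^2\le C\rho b,\qquad |v|^2\le C(t^2+\eps)t\nu_j .
\end{equation}

\paragraph{Proof of (i).}
We may assume that $s\ge C'\rho$ for a large constant $C'$, because the distance is at most $1$. Consider $k\le J$ with $s_{jk}\ge s$. Then $|a_k-z|\ge cs_{jk}(b_k\vee b)$ by \eqref{eq:ab} and \eqref{eq:zj}. By \eqref{eq:Th1} and \eqref{eq:omega},
\[
\frac{\rho b\,\Theta_{kk}}{(a_k-z)^2}\le C\frac{\rho^2}{s^2}+C\,\frac{\nu_j}{\nu_k\vee\nu_j}\cdot\frac{\kappa(\omega_k\vee\omega_j)}{s_{jk}} .
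\]
If $\nu_k\le2\nu_j$, the last term is at most $Cj\kappa/s$. Otherwise $s_{jk}\ge1/2$ and $\nu_j\le\nu_k\le7/t$, and it is at most
\[
C\kappa\nu_j\nu_k^{d/2-1}\le C\kappa(j+\nu_jt^{1-d/2})=C(j\kappa+t\nu_j\ell\eps).
\]
By \eqref{eq:env}, the sum of $f_k^2$ over these $k$ is at most $C(\rho^2/s^2+j\kappa/s+t\nu_j\ell\eps)$, and so is $|v|^2$. Since $\|S\|_\infty^2\le3/2$, this proves (i).

\paragraph{Summation over the first $j$ eigenvectors.}
Let $\Phi=(S_n\phi_1,\dots,S_n\phi_j)$, and let $d_i$ be the distance of $u_i$ from the range of $\Phi$. For $i\le j$, put $\bar s_i=s_{i,j+1}\vee\rho$, so that $\bar s_i\ge s_*:=\gamma_j\vee\rho$. Every $k>j$ satisfies $s_{ik}\ge s_{i,j+1}$. Hence
\[
d_i^2\le C\Big(\frac{\rho^2}{\bar s_i^2}+\frac{j\kappa}{\bar s_i}+t\nu_j\ell\eps\Big),
\]
by (i) if $s_{i,j+1}\ge\rho$, and by $d_i\le1$ otherwise. By \eqref{eq:omega} and the integral of \eqref{eq:window}, at most $C(m_j+js)$ indices $i\le j$ satisfy $\bar s_i\le s$. Summing over dyadic values of $s$ between $s_*$ and $1$, and using $s_*\ge t+\eps$, we get
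\[
\sum_{i\le j}\bar s_i^{-2}\le C\frac{m_j+js_*}{s_*^2},\qquad\sum_{i\le j}\bar s_i^{-1}\le C\Big(\frac{m_j}{s_*}+j\ell\Big).
\]
We have $j\gamma_j\le Cm_j$, $jt\le2j/\nu_j\le Cm_j$ and $j\sqrt{m_j\log n/n}\le m_j+Cj\eps$. Therefore $js_*\le C(m_j+j\ell\eps)$. Furthermore,
\[
\frac{j\kappa m_j}{s_*}\le\frac{\log n}n\Big(\ell^2j^2+\frac{m_j^2}{s_*^2}\Big)\le\frac{j^2\ell^2\log n}{n}+m_j\frac{\rho^2}{s_*^2}.
\]
Altogether,
\begin{equation}\label{eq:sumd}
\sum_{i\le j}d_i^2\le C\Big((m_j+j\ell\eps)\frac{\rho^2}{s_*^2}+jt\nu_j\ell\eps+\frac{j^2\ell^2\log n}n\Big).
\end{equation}

\paragraph{Proof of (ii).}
The matrix $\tilde\Phi=\Phi G_j^{-1/2}$ has orthonormal columns, and \eqref{eq:gram} gives
\[
\|\Phi-\tilde\Phi\|_2^2=\|G_j^{1/2}-1\|_2^2\le Cj^2\log n/n.
\]
If $\varphi_1,\dots,\varphi_j$ are the principal angles between its range and the span of $u_1,\dots,u_j$, then
\[
\inf_{O\in O(j)}\|\tilde\Phi-(u_1,\dots,u_j)O\|_2^2=2\sum_{i\le j}(1-\cos\varphi_i)\le2\sum_{i\le j}\sin^2\varphi_i=2\sum_{i\le j}d_i^2 .
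\]
Since $\rho/s_*=\min(1,\rho/\gamma_j)$, the claim follows from \eqref{eq:sumd}.\qed

\section{Proofs of the optimality results}

We write $r_0$ for the radius of the sphere. Its eigenvalue of degree $N$ is $N(N+d-1)/r_0^2$ and has multiplicity of order $N^{d-1}$. Rotations act irreducibly on each eigenspace. Hence a real symmetric matrix on an eigenspace that commutes with all rotations is a scalar.

\subsection{Proof of Theorem \ref{thm:sc}}

Write $I=\{i_0+1,\dots,i_0+m\}$, $j=i_0+m$ and $\tau=t\mu$, and let $a,b,\rho,\Theta$ be as in Section \ref{sec:upper}. Then $a\asymp b\asymp\tau$, $m\asymp m_j=o(n)$ and $\rho\asymp\sqrt{m\log n/n}$. Let $Z_I$ be the $I\times I$ block of $Z(a)$, with eigenvalues $\zeta_1\le\dots\le\zeta_m$.

\paragraph{Reduction to a single eigenspace.} On $\mathcal E$, for large $n$,
\begin{equation}\label{eq:cluster}
\max_{r\le m}|t\lambda_{i_0+r}-a-\zeta_r|\le Cb(t+\ell\eps).
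\end{equation}

\begin{proof}
By \eqref{eq:T}, \eqref{eq:Th2} and \eqref{eq:dom}, we have $\|Z_I\|_\infty\le C_2\rho b$ for a constant $C_2$. Let $|z-a|\le(C_2+1)\rho b$. For $k\notin I$, $k\le J$, the formula for the eigenvalues gives $|a_k-a|\ge cbm/j$. Moreover, $\rho^2\le\rho^2j/m\le C\eps$. Thus \eqref{eq:Th2} yields
\[
\Theta_{kk}+|z-a|\le\delta|a_k-a|\quad\text{for }k\notin I,\qquad\text{where }\delta=C\ell\eps/\rho\to0 .
\]
By \eqref{eq:T} and \eqref{eq:gram}, the $I\times I$ block of $T(z)$ differs from $Z_I+a-z$ by at most $Cb(t+\eps+\rho\sqrt\eps)\le Cb(t+\eps)$. If $f'$ is supported on $I$ and $f''$ on its complement, then \eqref{eq:dom2} gives
\[
2|\langle f',T(z)f''\rangle|\le4\delta\langle f',\Theta f'\rangle+\frac{\langle f'',\Theta f''\rangle}{4\delta}\le Cb\ell\eps|f'|^2+\frac14\langle f'',|A-a|f''\rangle .
\]
With $\Delta=Cb(t+\ell\eps)=o(\rho b)$, the matrix $T(z)$ therefore lies between the two block diagonal matrices
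\[
(Z_I+a-z\pm\Delta)\oplus\big(A-a\pm\tfrac12|A-a|\big)\big|_{I^c}.
\]
The second block is invertible and has exactly $i_0$ negative eigenvalues. So $T(z)$ has at least $i_0+r$ negative eigenvalues for $z=a+\zeta_r+2\Delta$, and at most $i_0+r-1$ non-positive ones for $z=a+\zeta_r-2\Delta$. Now apply Proposition \ref{prop:schur}.
\end{proof}

For the rest of this proof, $\phi(x)$ and $\Gamma(x)$ are restricted to the indices in $I$. Put $F(x)=\Gamma(x)-a\phi(x)\phi(x)^\top$, so that $\int F\,dP=a$ and $Z_I=\int F\,d\Pb$. A rotation of $x$ conjugates $F(x)$ by the action of that rotation on the eigenspace. In particular, $|\phi(x)|^2=m$, $\tr\Gamma(x)=2am$, $\tr F(x)=am$, and
\[
v=m^{-1}\|F(x)-a\|_2^2=m^{-1}\|F(x)\|_2^2-a^2
\]
does not depend on $x$.

\paragraph{The variance.} We have $v=(1+o(1))\,m\sigma_d^2(\tau)$.

\begin{proof}
Let $N$ be the degree of $\mu$. The addition formula and the hypergeometric series of the Gegenbauer polynomials give $\langle\phi(y),\phi(y')\rangle=m(1-\psi_N(\mu|y-y'|^2))$, where
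\[
\psi_N(s)=-\sum_{r\ge1}\frac{(-s/4)^r}{r!\,(d/2)_r}\prod_{i=0}^{r-1}\Big(1-\frac{i(i+d-1)}{N(N+d-1)}\Big)
\]
and $(\cdot)_r$ is the rising factorial. Each product lies in $[0,1]$ and tends to $1$ as $N\to\infty$. Hence $\psi_N(s)/s\to\psi(s)/s$ locally uniformly on $[0,\infty)$, where $\psi(s)=1-\E\cos(\sqrt s\,\theta_1)$. Moreover, $0\le\psi_N(\mu|y-y'|^2)\le C\mu|y-y'|^2$ by \eqref{eq:lip}.

Let $x+\sqrt t\,U$ and $x+\sqrt t\,U'$ be independent with density $k_t(x,\cdot)$. Expanding the square gives
\[
\frac{\|F(x)\|_2^2}{m^2}=\E\big(\psi_N(\tau|U|^2)+\psi_N(\tau|U'|^2)-\psi_N(\tau|U-U'|^2)\big)^2-2a\,\E\psi_N^2(\tau|U|^2)+a^2 .
\]
By Lemma \ref{lem:kernel}, $U$ has uniformly bounded moments of every order, and it converges in law to the centered Gaussian on $T_x\M\cong\R^d$ with covariance $2I_d$. The functions $(\tau,s)\mapsto\psi_N(\tau s)/\tau$ converge locally uniformly on $[0,1]\times[0,\infty)$. We may therefore replace $\psi_N$ by $\psi$, and $U,U'$ by their Gaussian limits, at the cost of an error $o(\tau^2)$.

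Put $e_u(\theta)=e^{\mathrm i\langle\theta,u\rangle}$, considered in $L^2$ of the uniform distribution on the unit vectors of $\R^d$. Then $\langle e_u,e_{u'}\rangle=1-\psi(|u-u'|^2)$. So the resulting expression is the squared Hilbert-Schmidt norm of
\[
\E(e_{\sqrt\tau U}-e_0)\otimes(e_{\sqrt\tau U}-e_0)-a\,e_0\otimes e_0 .
\]
This operator has the kernel $e^{-\tau|\theta-\theta'|^2}-2e^{-\tau}+1-a=e^{-\tau|\theta-\theta'|^2}-e^{-\tau}$, and its squared norm is $\sigma_d^2(\tau)$. Since $a^2=o(m\tau^2)$, the claim follows.
\end{proof}

\paragraph{The normalized summands.} The matrix $\xi=v^{-1/2}(F(X_1)-a)$ satisfies
\begin{equation}\label{eq:xi}
\E\xi=0,\quad\E\xi^2=1,\quad\tr\xi^2=m,\quad\|\xi\|_1\le C\sqrt m,\quad\sup_{|f|=|g|=1}\E\langle f,\xi g\rangle^2\to0 .
\end{equation}

\begin{proof}
The matrix $\E\xi^2$ commutes with rotations and has trace $m$, so it is the identity. Next, $\|F(x)-a\|_1\le4am$ and $v\asymp m\tau^2$. This gives the first four claims. For the last, we may take $g=f$ by polarization. Sogge's bound \cite{Sog} states that every eigenfunction $h$ with eigenvalue $\mu\geq 1$ satisfies
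\[
\|h\|_{L^4}^4\le C\mu^{\max(d-1,\,2d-4)/4}\|h\|_{L^2}^4 .
\]
For $d\ge2$, the factor on the right is at most $Cm\mu^{-1/4}$. We have $|\nabla f|^2=\sum_{i<l}f_{il}^2$ with $f_{il}=r_0^{-1}(x_i\partial_l-x_l\partial_i)f$. The $f_{il}$ lie in the same eigenspace, and $\sum_{i<l}\|f_{il}\|_{L^2}^2=\mu$. By the triangle inequality in $L^2$, we get $\|\nabla f\|_{L^4}^4\le C\mu^2m\mu^{-1/4}$.

Under the measure $k_t(x,y)\,dx\,dy$, the geodesic from $x$ to $y$ has a uniformly distributed initial unit vector, which is independent of its length. The geodesic flow preserves this uniform distribution. Jensen's inequality, H\"older's inequality along the geodesic and (F1) thus give
\[
\int\langle f,\Gamma(x)f\rangle^2dx\le\iint k_t(x,y)(f(x)-f(y))^4\,dx\,dy\le Ct^2\|\nabla f\|_{L^4}^4 .
\]
Hence $\E\langle f,\xi f\rangle^2\le Cv^{-1}(t^2\|\nabla f\|_{L^4}^4+a^2\|f\|_{L^4}^4)\le C\mu^{-1/4}$.
\end{proof}

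\paragraph{The self-consistent equation.}
Write $W=\sqrt{n/v}\,Z_I=n^{-1/2}\sum_i\xi_i$, where the $\xi_i$ are independent copies of $\xi=\xi_1$. Fix $z\in\mathbb C$ with $\operatorname{Im}z>0$; the constants may now depend on $z$. Let $\mathcal R=(W-z)^{-1}$, and let $\mathcal R_1$ be the resolvent with the first summand omitted. Then $\mathcal R_1$ is independent of $\xi$, we have $\|\mathcal R-\mathcal R_1\|_\infty\le C\sqrt{m/n}$, and
\begin{equation}\label{eq:res}
\mathcal R=\mathcal R_1-n^{-1/2}\mathcal R_1\xi\mathcal R_1+n^{-1}\mathcal R_1\xi\mathcal R\xi\mathcal R_1 .
\end{equation}
For real unit vectors $f,g$, the Efron-Stein inequality and \eqref{eq:xi} give
\[
\operatorname{Var}(f^\top\mathcal Rg)\le n\,\E|f^\top(\mathcal R-\mathcal R_1)g|^2\le2\,\E|f^\top\mathcal R_1\xi\mathcal R_1g|^2+\frac{Cm}n\,\E|\xi\mathcal R_1g|^2\to0,
\]
uniformly in $f$ and $g$. The real and imaginary parts of $\E\mathcal R$ are symmetric and commute with rotations, so $\E\mathcal R$ is a scalar $\mathfrak s$. It follows that $m^{-1}\tr\mathcal R-\mathfrak s\to0$ in probability, and that
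\[
\E(f^\top\mathcal R_1g)^2=\mathfrak s^2\langle f,g\rangle^2+o(1)
\]
uniformly in $f$ and $g$. Conditioning on $\xi$ and computing the trace in an eigenbasis of $\xi$, we obtain
\[
\E\big(\tr(\xi\mathcal R_1\xi\mathcal R_1)\,\big|\,\xi\big)=\mathfrak s^2\tr\xi^2+o(\|\xi\|_1^2)=m(\mathfrak s^2+o(1)).
\]
The identity $1+z\mathcal R=W\mathcal R$ and \eqref{eq:res} now yield
\[
1+z\mathfrak s=\frac{\sqrt n}{m}\E\tr(\xi\mathcal R)=-\frac1m\E\tr(\xi\mathcal R_1\xi\mathcal R_1)+O(\sqrt{m/n})=-\mathfrak s^2+o(1).
\]
The only root of $\mathfrak s^2+z\mathfrak s+1=0$ with non-negative imaginary part is the Stieltjes transform of the semicircle law. Hence the empirical spectral distribution of $W$ converges to this law in probability. The right-hand side of \eqref{eq:cluster} is $o(\sqrt{v/n})$, and $v\sim m\sigma_d^2(\tau)$. This completes the proof of Theorem \ref{thm:sc}.\qed

\subsection{Proof of Corollary \ref{cor:exp}}

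For the bandwidth in (i), we have $t\le n^{-2/(d+2)}$ and $\eps\le C\max(n^{-2/(d+2)},j/n)\log n$. So (i) follows from Theorem \ref{thm:val}. We turn to (ii), where $t\le1/\mu_j\to0$.

\paragraph{The first non-zero eigenvalue.} For large $n$,
\begin{equation}\label{eq:second}
\E\err_2\ge c\Big(t+\frac1{nt^{d/2}}\Big).
\end{equation}

\begin{proof}
The functions $f_k(x)=\sqrt{d+1}\,x_k/r_0$, $k\le d+1$, are orthonormal eigenfunctions for $\mu_2=d/r_0^2$. Put
\[
\Lambda_r=\frac1{d+1}\sum_{k=1}^{d+1}\langle S_nf_k,L^rS_nf_k\rangle,\qquad r=1,2.
\]
For fixed $x$, the distance $s=|x-X_1|$ has density $c_d's^{d-1}(1-s^2/(4r_0^2))^{(d-2)/2}$, where $c_d'$ is the area of the unit sphere in $\R^d$. Consequently,
\[
\E\Lambda_1\le\frac1{2r_0^2}\int w_t(x,y)|x-y|^2dy=\frac{dt}{r_0^2}-\frac{d(d^2-4)t^2}{4r_0^4}+O(t^3)\le a_2-ct^2,
\]
because $a_2=dt/r_0^2-d^2t^2/(2r_0^4)+O(t^3)$ and $d^2-4>2d$ for $d\ge4$. Next, expand the square of each coordinate of $LS_nf_k$. Conditionally on the corresponding $X_i$, the mixed terms have non-negative means. Thus
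\[
\E\Lambda_2\ge\frac{n-1}{n^2r_0^2}\int w_t^2(x,y)|x-y|^2dy\ge\frac{ct}{nt^{d/2}} .
\]
On $\mathcal E$, we have $z:=t\lambda_2\le Ct$ and $\|L\|_\infty\le2$. For $0<\delta\le1/2$, the matrix $(L-z)(1-\delta L)$ is therefore positive semi-definite on the vectors with mean zero. Test it with the centered versions of the $S_nf_k$, and average over $k$. With $\bar X$ the sample mean, this gives
\[
z(1-|\bar X|^2/r_0^2)\le(1+C\delta t)\Lambda_1-\delta\Lambda_2\qquad\text{on }\mathcal E .
\]
We have $\E|\bar X|^2=r_0^2/n$, and $\Lambda_2\le4n^2$ always holds. Since $\mathcal E$ has probability at least $1-n^{-5}$ and $t\ge1/n$, it follows that
\[
\E(a_2-z)\mathbf 1_{\mathcal E}\ge(c-C\delta)t^2+\frac{c\delta t}{nt^{d/2}}-\frac{Ct}n .
\]
Fix a small $\delta$. The last term is negligible as $t\to0$. On $\mathcal E$ we have $\err_2\ge(a_2-z)/(t\nu_2)$ by \eqref{eq:val}, and \eqref{eq:second} follows.
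\end{proof}

\paragraph{Conclusion.}
Put $\pi_n=t+(nt^{d/2})^{-1}$. Since $t\mu_j\le1$, the bound \eqref{eq:second} gives
\[
\E\err_j\ge c\pi_n\ge c\max(n^{-2/(d+2)},j/n).
\]
It remains to show that $\E\err_j\ge c\sqrt{m_j/n}\log^{-3}n$. This is clear if $\pi_n\ge\sqrt{m_j/n}\log^{-3}n$. Along any sequence of bandwidths for which this inequality fails, we have $t+\ell\eps\le\pi_n\log^2n=o(\sqrt{m_j/n})$. Theorem \ref{thm:sc} then applies to the last eigenspace whose indices are all at most $j$, which has dimension $m\asymp m_j$. It shows that $\err_j\ge c\sqrt{m_j/n}$ with probability tending to one.\qed

\subsection{Proof of Proposition \ref{prop:low}}

Let $\Phi=(S_n\phi_1,\dots,S_n\phi_j)$, and let $U$ be any $n\times j$ matrix with orthonormal columns. Mirsky's inequality for singular values gives $\|\Phi-U\|_2\ge\|G_j^{1/2}-1\|_2$. On $\mathcal E$, the right-hand side is at least $\|G_j-1\|_2/3$. By Jensen's inequality,
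\[
\E\|G_j-1\|_2^2=\frac1n\Big(\int\Big(\sum_{k\le j}\phi_k^2\Big)^2dP-j\Big)\ge\frac{j^2-j}n .
\]
Since $\|G_j-1\|_2\le Cj$ always holds, the complement of $\mathcal E$ contributes at most $Cj^2n^{-5}$ to this expectation. The first claim follows.

On the sphere, let $\mathcal O$ be a rotation, and let $\mathcal D_j^{\mathcal O}$ be defined like $\mathcal D_j$, with $\phi_k\circ\mathcal O$ in place of $\phi_k$. Rotating the sample does not change $\mathscr L_{w_t}$, so $\mathcal D_j^{\mathcal O}$ and $\mathcal D_j$ have the same law. On $\mathcal E$, the triangle inequality and $G\ge1/2$ give
\[
(\mathcal D_j+\mathcal D_j^{\mathcal O})^2\ge\frac12\sum_{k\le j}\dist_{L^2}^2\big(\phi_k,\spn\{\phi_l\circ\mathcal O:l\le j\}\big).
\]
By irreducibility, the average of the last sum over $\mathcal O$ equals $m'(1-m'/m)$, where $m'=\lfloor m/2\rfloor$. Hence $\E\mathcal D_j^2\ge cm\ge cj^{1-1/d}$.\qed

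\appendix
\section{Appendix}

\subsection{Concentration inequalities}

The following lemma is Bernstein's inequality in Hilbert spaces \cite{Pin} and for matrices \cite{Tro}. In both cases, the centered summands have norm at most $2r$, and the variance parameter of a summand is at most $rv$.

\begin{lemma}\label{lem:bern}
Let $F$ be a measurable function on $\M$ of one of the following two types.
\begin{enumerate}
\item[(a)] $F$ takes values in a separable Hilbert space, $\|F\|\le r$ and $\int\|F\|\,dP\le v$.
\item[(b)] $F$ takes values in the positive semi-definite matrices of a size at most $n$, equipped with the operator norm, $\tr F\le r$ and $\|\int F\,dP\|\le v$.
\end{enumerate}
Then, for an absolute constant $C$ and with probability at least $1-n^{-12}$,
\[
\Big\|\int F\,d\Pb\Big\|\le C\Big(\sqrt{\frac{rv\log n}n}+\frac{r\log n}n\Big).
\]
\end{lemma}

\subsection{Eigenvalue estimates}

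\begin{lemma}\label{lem:weyl}
For all $j,k\ge1$, $h\ge0$ and $x\in\M$, we have $\omega_j\asymp j$, $j\gamma_j\le Cm_j$ and
\begin{align}
|\omega_k-\omega_j|&\asymp s_{jk}(\omega_k\vee\omega_j),\label{eq:omega}\\
\sum_{l:\,|\omega_l-\omega_j|\le h}\phi_l^2(x)&\le C(h+m_j).\label{eq:window}
\end{align}
\end{lemma}

\begin{proof}
The relation \eqref{eq:omega} follows from $1-y^{d/2}\asymp1-y$ on $[0,1]$. By (F4),
\[
\sum_{l:\,\omega_l\le\omega}\phi_l^2(x)=c_d\,\omega+O\big((1+\omega)^{1-1/d}\big),\qquad\omega\ge0 .
\]
Integrate over $x$, and evaluate at $\omega_j$ and just below $\omega_j$. This gives $j=c_d\omega_j+O(\omega_j^{1-1/d})$. Hence $\omega_j\asymp j$ and $\omega_{j+1}-\omega_j\le Cm_j$, and \eqref{eq:omega} yields the bound on $\gamma_j$. Taking differences in the last display gives \eqref{eq:window}, since $(1+\omega_j+h)^{1-1/d}\le C(m_j+h)$.
\end{proof}

\begin{thebibliography}{99}\small

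\bibitem{AV} S.~Armstrong and R.~Venkatraman. Optimal convergence rates for the spectrum of the graph Laplacian on Poisson point clouds. arXiv:2312.08149, 2023.

\bibitem{BP} E.~Bae and W.~Polonik. First-order asymptotic expansions for spectral convergence of normalized graph Laplacians constructed from samples on manifolds. arXiv:2611.13623, 2026.

\bibitem{BS} Z.~Bai and J.~W.~Silverstein. \emph{Spectral Analysis of Large Dimensional Random Matrices}. Springer, second edition, 2010.

\bibitem{BGL} D.~Bakry, I.~Gentil and M.~Ledoux. \emph{Analysis and Geometry of Markov Diffusion Operators}. Springer, 2014.

\bibitem{BN} M.~Belkin and P.~Niyogi. Laplacian eigenmaps for dimensionality reduction and data representation. \emph{Neural Comput.} 15, 2003.

\bibitem{BDH} A.~Black, R.~Drogin and F.~Hern\'andez. Tail bounds for the Dyson series of random Schr\"odinger equations. arXiv:2502.02566, 2025.

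\bibitem{CGT} J.~Calder and N.~Garc\'ia Trillos. Improved spectral convergence rates for graph Laplacians on $\varepsilon$-graphs and $k$-NN graphs. \emph{Appl. Comput. Harmon. Anal.} 60, 2022.

\bibitem{CD} Y.~Chaubet and V.~Divol. Minimax spectral estimation of weighted Laplace operators. arXiv:2511.22694, 2025.

\bibitem{CW} X.~Cheng and N.~Wu. Eigen-convergence of Gaussian kernelized graph Laplacian by manifold heat interpolation. \emph{Appl. Comput. Harmon. Anal.} 61, 2022.

\bibitem{CL} R.~R.~Coifman and S.~Lafon. Diffusion maps. \emph{Appl. Comput. Harmon. Anal.} 21, 2006.

\bibitem{Div} V.~Divol. Spectral stability of empirical metric-measure Laplacians. arXiv:2608.23150, 2026.

\bibitem{GS} C.~Ganter and W.~Schirmacher. Rayleigh scattering, long-time tails, and the harmonic spectrum of topologically disordered systems. \emph{Phys. Rev. B} 82, 2010.

\bibitem{GGHS} N.~Garc\'ia Trillos, M.~Gerlach, M.~Hein and D.~Slep\v cev. Error estimates for spectral convergence of the graph Laplacian on random geometric graphs toward the Laplace-Beltrami operator. \emph{Found. Comput. Math.} 20, 2020.

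\bibitem{GLV} N.~Garc\'ia Trillos, C.~Li and R.~Venkatraman. Minimax rates for the estimation of eigenpairs of weighted Laplace-Beltrami operators on manifolds. arXiv:2506.00171, 2025.

\bibitem{Hor} L.~H\"ormander. The spectral function of an elliptic operator. \emph{Acta Math.} 121, 1968.

\bibitem{JW} M.~Jirak and M.~Wahl. Relative perturbation bounds with applications to empirical covariance operators. \emph{Adv. Math.} 412, 2023.

\bibitem{LGLS} C.~Li, N.~Garc\'ia Trillos, H.~Li and L.~Suchan. Central limit theorems for the eigenvalues of graph Laplacians on data clouds. arXiv:2507.18803, 2025.

\bibitem{LY} P.~Li and S.-T.~Yau. On the parabolic kernel of the Schr\"odinger operator. \emph{Acta Math.} 156, 1986.

\bibitem{Pin} I.~Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. \emph{Ann. Probab.} 22, 1994.

\bibitem{Ros} S.~Rosenberg. \emph{The Laplacian on a Riemannian Manifold}. Cambridge University Press, 1997.

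\bibitem{Sog} C.~D.~Sogge. Concerning the $L^p$ norm of spectral clusters for second-order elliptic operators on compact manifolds. \emph{J. Funct. Anal.} 77, 1988.

\bibitem{SW} B.~Stankewitz and M.~Wahl. Higher-order spectral perturbation expansions II: Kernel matrices and manifold learning. arXiv:2606.16373, 2026.

\bibitem{Tro} J.~A.~Tropp. User-friendly tail bounds for sums of random matrices. \emph{Found. Comput. Math.} 12, 2012.

\bibitem{Wahl} M.~Wahl. A kernel-based analysis of Laplacian Eigenmaps. arXiv preprint, February 2024.

\end{thebibliography}
\end{document}
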